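# What Does the Entanglement of a Training Set Measure? A Formula for Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexander, De La Vega, Razin and Cohen characterized the data distributions suitable for a locally connected neural network through the quantum entanglement of a population data tensor. They proposed measuring this entanglement on a training set. We ask what the measurement returns when the labels are random, or when the training set is too small to approximate the population tensor. For every distribution over unit norm features, every partition and every sample size, we determine its norm-weighted mean up to a universal additive constant. It is an explicit convex combination of the population entanglement and a *background entanglement* of the unlabeled inputs. For noisy inputs, the background dominates until the sample size is exponential in the number of features. A parallel formula governs how well the network fits the training tensor. Both formulas come from dimension-free results on random tensors of arbitrary covariance. The first extends Page's formula, and gives the single-copy entanglement of assistance of every quantum state to within one nat. The second shows that the network fits noise essentially no better than a fixed linear space of networks that are wider by a constant factor.

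## 1 Introduction

A criterion for whether data suits a neural network has to be evaluated on a finite sample. It should also react to the labels, since the same inputs can carry an easy task or an impossible one. Replacing the labels with coin flips has been a standard test of such criteria since Zhang et al. [23].

Alexander et al. [1] gave a criterion for a locally connected network that is equivalent to a tree tensor network. They attach a *population data tensor* $\mathcal D_{\rm pop}$ to a distribution, and show that the network's ability to fit it is governed by its entanglement under certain canonical partitions of the features. What can be computed is the entanglement of the *empirical data tensor* $\mathcal D_{\rm emp}$. They justify this substitution once the sample size $M$ is well above $\|\mathcal D_{\rm pop}\|^{-2}$. That threshold is infinite for random labels, and we will see that it can be exponential for very simple ones. This raises the question of *what the entanglement of a training set measures at an arbitrary sample size*.

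We show that, up to a universal additive constant,
$$
\text{empirical entanglement}\;\approx\; w\cdot\text{population entanglement}+(1-w)\cdot\text{background entanglement},
$$
where $w=s/(1+s)$ and $s=(M-1)\|\mathcal D_{\rm pop}\|^2$. The background entanglement has a closed form that involves only the unlabeled inputs. No assumption is made on spectra, on dimensions, or on the dependence between features.

Entanglement concerns one partition at a time, and the passage in [1] from separate partitions to the whole network costs a factor proportional to the number of features. We therefore also treat all canonical partitions jointly. The best fit to $\mathcal D_{\rm emp}$ obeys the same mixture law. Its background term is the largest share of the inputs' second moment that a *linear space* of networks can capture. The increase in width that this statement needs is independent of the number of features.

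Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats general random tensors, Section 5 treats training sets, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Related Work

The closest work is [1], whose concentration bound concerns the regime $w\approx1$. Martyn et al. [17] observed numerically that the entanglement of a sum of $M$ embedded MNIST images saturates near $\ln M$, and explained this by near orthogonality. The cap at $\ln M$ in our background entanglement is that effect.

The mean entanglement of an isotropic random tensor is given by Page's formula [21], which [1] uses as its baseline. Exact extensions exist for subspaces defined by conserved charges [5, 6]. An expected minimum of two entropies, with the resulting square root correction, appears in physical analyses of chaotic eigenstates [10, 20]. Approximate linearity of entropy has been studied in holography [2]. Moments of Gaussian-type ensembles with general covariance are computed in [18]. To our knowledge, Theorem 1 is the first two-sided formula with universal error that holds for every covariance. Its proof combines truncation with fourth moments, in the spirit of proofs of noncommutative Khintchine inequalities [12].

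The entanglement of assistance was introduced in [9], and its many-copy rate was found in [22]. One-shot bounds are known for the related task of distilling a maximally entangled state [7]. The closest result to our lower bound is the relative entropy decoupling theorem of Berta, Cheng and Yao [4]. When specialized to measurements, it bounds from below the entanglement left by a Haar-random measurement. Their converse concerns error exponents of the Haar ensemble. Our upper bound covers all ensembles, and our lower bound needs only random signs.

Known complexity bounds for tensor network models [13, 19] are based on counting parameters. Theorem 2 is instead two-sided and depends on the data. Comparing linear and nonlinear approximation of noise recalls the Mallat–Zeitouni problem for sparse vectors [15]. Our proof borrows the shrinkage step of Frequent Directions [14] and a telescoping sum modeled on the tangent space projector of tensor trains [16]. Sweeps that build nested subspaces also occur in agnostic learning of tensor networks ([3]; see also [8]), where the goal is a single network that fits a given state.

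## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Y\|_4^4:=\|Y^*Y\|^2$. We set $\widehat A:=A/\|A\|$, with $\widehat 0:=0$. The operator $B\mapsto\langle A,B\rangle A$ is denoted $|A\rangle\langle A|$. A *state* is a positive semidefinite operator of trace one, and $S(\cdot)$ is the entropy of its eigenvalues.

### 3.1 Entanglement and the Locally Connected Network

Let $N=2^L$ and $\mathcal H=\bigotimes_{n=1}^N\mathbb R^{D_n}$. For $K\subseteq[N]$, let $\mathcal H_K$ be the product of the factors in $K$. The matrix $[\![A;K]\!]$ is the tensor $A\in\mathcal H$ with rows indexed by the axes in $K$ and columns by the others. The *entanglement* $QE(A;K)$ is the entropy of the squared singular values of $[\![\widehat A;K]\!]$, and is zero if $A=0$.

A *block* is a dyadic interval $\{2^l(n-1)+1,\dots,2^ln\}\subseteq[N]$. The *canonical partitions* are the pairs $(K,K^c)$ with $K$ a block. The locally connected network of width $R$ generates exactly the set
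$$
\mathrm{TN}_R=\{W\in\mathcal H:\ \operatorname{rank}[\![W;K]\!]\le R\text{ for every block }K\};
$$
see [11] and the appendix of [1]. Define
$$
\mathrm{Fit}_R(A):=\max\{\langle W,A\rangle^2:\ W\in\mathrm{TN}_R,\ \|W\|=1\}.
$$

### 3.2 Data Tensors

An instance is $x=(x^{(1)},\dots,x^{(N)})$, with a label $y\in\{\pm1\}$. We assume $\|x^{(n)}\|=1$, as holds for the sine-cosine embedding used in [1]. Let $\phi_K(x)=\bigotimes_{n\in K}x^{(n)}$ and $\phi=\phi_{[N]}$. For $M\ge2$ independent samples $(x_m,y_m)$,
$$
\mathcal D_{\rm pop}=\mathbb E[y\,\phi(x)],\qquad \mathcal D_{\rm emp}=\frac1M\sum_{m=1}^My_m\phi(x_m).
$$
The suboptimality studied in [1] satisfies $\mathrm{SubOpt}^2=2-2\,\mathrm{Fit}_R(\widehat{\mathcal D}_{\rm pop})^{1/2}$.

The *input state* is $\rho:=\mathbb E|\phi(x)\rangle\langle\phi(x)|$, and $\kappa:=\|\rho\|_{\rm op}$. Neither depends on the labels. For a unit tensor $W$ we have $\langle W,\mathcal D_{\rm pop}\rangle^2\le\mathbb E\langle W,\phi(x)\rangle^2$, so
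$$
\|\mathcal D_{\rm pop}\|^2\le\kappa. \tag{1}
$$

## 4 The Second Moment of a Random Tensor Determines Its Entanglement and Its Fit

Fix tensors $A_1,\dots,A_M$ with $\sum_m\|A_m\|^2=1$, and let
$$
X=\sum_m\xi_mA_m,\qquad \sigma=\mathbb E|X\rangle\langle X|=\sum_m|A_m\rangle\langle A_m|, \tag{2}
$$
where the $\xi_m$ are independent, centered and of unit variance. We consider two cases.

- *Real noise:* $\xi_m$ is real and $\mathbb E\xi_m^4\le3$. Examples are random signs and Gaussians.
- *Complex noise:* $\mathbb E\xi_m^2=0$ and $\mathbb E|\xi_m|^4\le2$. Examples are uniform fourth roots of unity and complex Gaussians.

Complex scalars are allowed in Section 4.1 only.

### 4.1 Entanglement

**Definition 1.** Let $\sigma$ be a state on $\mathcal H_K\otimes\mathcal H_{K^c}$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of its partial traces $\sigma_K$ and $\sigma_{K^c}$. Put $p_{ij}=\langle u_i\otimes v_j,\sigma(u_i\otimes v_j)\rangle$, a probability distribution with marginals $a$ and $b$. The *background entanglement* at sample size $M$ is
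$$
BE_M(\sigma;K):=\sum_{i,j}p_{ij}\,\ln\min\Big\{\frac1{a_i},\ \frac1{b_j},\ M\Big\}.
$$
We write $BE:=BE_\infty$, omitting terms with $p_{ij}=0$.

The minimum is taken inside the sum, so $BE$ can be far below $\min\{S(\sigma_K),S(\sigma_{K^c})\}$. For example, the uniform mixture of $e_0\otimes e_j$ and $e_j\otimes e_0$ over $j\in[d]$ has $BE=\ln2$, while both entropies equal $\ln2+\frac12\ln d$.

**Theorem 1.** *For $X$ as in (2) and every $K\subseteq[N]$,*
$$
BE(\sigma;K)-c_0\;\le\;\mathbb E\big[\|X\|^2\,QE(X;K)\big]\;\le\;BE(\sigma;K)+\ln2,
$$
*where $c_0=1+\ln\frac32$ for real noise and $c_0=1$ for complex noise. The upper bound holds for every random tensor with second moment $\sigma$.*

*Proof sketch (proof in Appendix A.2).* At each scale $t$, delete the rows with $a_i>t$ and the columns with $b_j>t$. The deleted part has low rank, and the rest has a small fourth moment. The errors at all scales integrate to a constant. ∎

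The weight $\|X\|^2$ has mean one. An additive constant is unavoidable: for large square isotropic Gaussian matrices, Page's formula falls short of $BE$ by about $1/2$.

The *entanglement of assistance* $E_a(\sigma)$ is the supremum of $\sum_kq_k\,QE(\psi_k;K)$ over all ways of writing $\sigma=\sum_kq_k|\psi_k\rangle\langle\psi_k|$ as a mixture of complex unit vectors.

**Corollary 1.** *Every bipartite state satisfies*
$$
BE(\sigma;K)-1\le E_a(\sigma)\le BE(\sigma;K)+\ln2.
$$
*Consequently, for fixed $\sigma$ and $n\to\infty$,*
$$
E_a(\sigma^{\otimes n})=\begin{cases}n\min\{S(\sigma_K),S(\sigma_{K^c})\}+O(1),&S(\sigma_K)\ne S(\sigma_{K^c}),\\[2pt] nS(\sigma_K)-\sqrt{n\nu/2\pi}+O(1),&S(\sigma_K)=S(\sigma_{K^c}),\end{cases}
$$
*where $\nu$ is the variance of $\ln(a_i/b_j)$ under $p$.*

*Proof.* Every decomposition defines a random tensor with second moment $\sigma$, which gives the upper bound. For the lower bound, use fourth roots of unity in (2). The tensors $\widehat X$, with probabilities weighted by $\|X\|^2$, decompose $\sigma$.

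Finally, $BE(\sigma^{\otimes n})=\mathbb EU-\mathbb E(U-V)_+$, where $(U,V)$ is a sum of $n$ independent copies of $(-\ln a_i,-\ln b_j)$. Apply Hoeffding's inequality in the first case, and the $L^1$ Berry–Esseen theorem in the second. ∎

### 4.2 Fit by the Locally Connected Network

**Definition 2.** The *linear fit* of a state $\sigma$ at width $R$ is
$$
\mathrm{Lin}_R(\sigma):=\sup\{\operatorname{tr}(\sigma P_T):\ T\text{ is a linear subspace contained in }\mathrm{TN}_R\},
$$
where $P_T$ is the orthogonal projection onto $T$.

The subspace $T$ is chosen before the noise is seen, and fitting within it is a linear projection. By contrast, $\mathrm{Fit}_R(X)$ adapts every layer of the network to the noise. The next theorem shows that a constant factor in width makes up for this freedom.

**Theorem 2.** *For $X$ as in (2) with real noise, and all $R,r\in\mathbb N$,*
$$
\mathrm{Lin}_R(\sigma)\;\le\;\mathbb E\,\mathrm{Fit}_R(X)\;\le\;\mathrm{Lin}_{r+2R}(\sigma)+\sqrt{2R/r}.
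$$

*Proof sketch (proof in Appendix A.3).* Sweep through the blocks, keeping at most $r$ directions at each. A shrinkage rule spreads the part discarded at a block over at least $r$ row directions. Its column Gram matrix then concentrates, uniformly over all networks, with an error proportional to the discarded mass. These masses sum to at most one. ∎

Error $\epsilon$ thus costs width $O(R/\epsilon^2)$, whatever the number of features and their dimensions.

## 5 The Entanglement of a Training Set Is a Mixture of Signal and Background

### 5.1 Random Labels

Fix any inputs $x_1,\dots,x_M$ and label them by fair coin flips. Then $X=\sqrt M\,\mathcal D_{\rm emp}$ has the form (2) with
$$
\sigma=\frac1M\sum_m|\phi(x_m)\rangle\langle\phi(x_m)|,
$$
so Theorems 1 and 2 apply as they stand. The second describes the mean square version of the Rademacher complexity of unit norm networks on these inputs.

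The resulting baseline is as cheap to compute as the entanglement itself. Let $(a_i,\alpha_i)$ be an orthonormal eigensystem of the $M\times M$ matrix with entries $\frac1M\langle\phi_K(x_m),\phi_K(x_{m'})\rangle$, and define $(b_j,\beta_j)$ likewise for $K^c$. The singular value decomposition gives $\langle u_i,\phi_K(x_m)\rangle^2=Ma_i\alpha_i(m)^2$. Hence
$$
p_{ij}=Ma_ib_j\sum_m\alpha_i(m)^2\beta_j(m)^2 .
$$

### 5.2 Arbitrary Labels

Now let the training set be drawn from any distribution as in Section 3.2. Put
$$
s=(M-1)\|\mathcal D_{\rm pop}\|^2,\qquad w=\frac s{1+s},\qquad X=\sqrt{\frac M{1+s}}\;\mathcal D_{\rm emp}.
$$
Separating equal from distinct sample indices shows that $\mathbb E\|X\|^2=1$ and
$$
\mathbb E|X\rangle\langle X|=w\,|\widehat{\mathcal D}_{\rm pop}\rangle\langle\widehat{\mathcal D}_{\rm pop}|+(1-w)\,\rho. \tag{3}
$$

**Theorem 3.** *For $K\subseteq[N]$, let*
$$
\Phi:=w\,QE(\mathcal D_{\rm pop};K)+(1-w)\,BE_M(\rho;K).
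$$
*Then*
$$
\Phi-6\;\le\;\mathbb E\big[\|X\|^2\,QE(\mathcal D_{\rm emp};K)\big]\;\le\;\Phi+\ln4 .
$$
*Moreover, without any weighting,*
$$
\mathbb E\,\big|QE(\mathcal D_{\rm emp};K)-\Phi\big|\;\le\;11+4\sqrt\kappa\,\ln M .
$$

*Proof sketch (proof in Appendix A.4).* Repeat the argument for Theorem 1, deleting the large directions of both terms in (3) and stopping at scale $1/M$. This places the entanglement within a constant of a fixed quadratic form in $\widehat X$. The form concentrates when $\kappa$ is small. ∎

**Theorem 4.** *Let $\Psi_R:=w\,\mathrm{Fit}_R(\widehat{\mathcal D}_{\rm pop})+(1-w)\,\mathrm{Lin}_R(\rho)$. For all $R,r\in\mathbb N$,*
$$
\mathbb E\,\mathrm{Fit}_{2R}(X)\ge\Psi_R,\qquad \mathbb E\,\mathrm{Fit}_R(X)\le\Psi_{r+2R}+\sqrt{2R/r}+\sqrt{8RN/M}.
$$
*Replacing $X$ by $\widehat{\mathcal D}_{\rm emp}$ changes each expectation by at most $2\sqrt\kappa+2/\sqrt M$.*

*Proof sketch (proof in Appendix A.5).* Run the sweep of Theorem 2 on the state (3). ∎

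### 5.3 When the Measurement Does Not See the Labels

**Corollary 2.** *If $\kappa M\ln M\le1$, then for every conditional law of the labels and every $K$,*
$$
\mathbb E\,\big|QE(\mathcal D_{\rm emp};K)-BE_M(\rho;K)\big|\le15 .
$$

*Proof sketch (proof in Appendix A.4).* By (1), $w\le M\kappa$. ∎

A fixed amount of independent input noise makes this hypothesis hold up to exponentially large $M$.

**Proposition 1.** *Let $x^{(n)}=(\sin\alpha z_n,\cos\alpha z_n)$ with $z=z^0+\tau g$. Here $z^0$ is any random vector in $\mathbb R^N$, and $g$ is an independent standard Gaussian vector. Then*
$$
\kappa\le\Big(\frac{1+e^{-2\alpha^2\tau^2}}2\Big)^N.
$$

*Proof.* Conditioned on $z^0$, the input state is a tensor product of $2\times2$ matrices with eigenvalues $(1\pm e^{-2\alpha^2\tau^2})/2$. Average over $z^0$ and use convexity of the operator norm. ∎

**An example.** Let the features be independent uniform bits, encoded as $e_1$ or $e_2$, and let $K=[N/2]$. Then $\rho=2^{-N}I$, and every deterministic labeling has $\|\mathcal D_{\rm pop}\|^2=2^{-N}$. Parity labels give a population tensor in $\mathrm{TN}_1$, with zero entanglement. Labeling by the inner product of the two halves modulo two gives a Hadamard matrix, with the maximal entanglement $\frac N2\ln2$.

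By Corollary 2, these two tasks have the same empirical entanglement, up to $O(1)$ in mean absolute error, for all $M\le2^N/N$. For parity and $M\le4^N$, Theorem 3 gives the whole curve:
$$
QE(\mathcal D_{\rm emp};K)=\frac{\min\{\ln M,\ \frac N2\ln2\}}{1+(M-1)2^{-N}}\pm O(1).
$$
The measurement rises, stays near its maximum, and returns to $O(1)$ only when $M$ is of order $N2^N$.

**Small blocks.** Let $d=\dim\mathcal H_K$, and suppose that $M\ge d$ and $\|\rho_{K^c}\|_{\rm op}\le1/d$. Since $a\ln\frac1{ad}\le\frac1{ed}$ for all $a>0$, Definition 1 gives
$$
S(\rho_K)-1/e\le BE_M(\rho;K)\le S(\rho_K).
$$
In the regime of Corollary 2, the entanglement of such a block is therefore its unlabeled entropy, up to a constant. Splitting a set of features into two such parts so as to minimize the sum of their entropies minimizes the quantum mutual information between them. This suggests why the correlation surrogate of [1], which never looks at labels, can track entanglement. We do not prove a comparison with that surrogate.

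## 6 Conclusion

### 6.1 Summary

The entanglement of a training set, and the extent to which a locally connected network fits its tensor, are both mixtures of a population term and a term determined by the unlabeled inputs. The mixing weight depends only on $(M-1)\|\mathcal D_{\rm pop}\|^2$. A measured entanglement can therefore be compared with the background of Section 5.1, which is what random labels would give on the same inputs.

### 6.2 Limitations and Future Work

**Constants and experiments.** We ran no experiments, and do not claim that those of [1] lie in the regime of Corollary 2. The constants in Theorem 3 are not optimized and are too large to be informative for a few hundred samples.

**Small entanglement.** A constant additive error cannot resolve the very small thresholds in the sufficient condition of [1]. Theorem 4 addresses the fit directly, but we do not know the optimal dependence of the width on the error.

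## A Deferred Proofs

When $K$ is fixed, we identify a tensor $A$ with the matrix $[\![A;K]\!]$ and write $QE(A)$. We often use that $0\preceq B\preceq B'$ implies $\|B\|\le\|B'\|$.

### A.1 Useful Lemmas

For a random matrix $Y$, put $\Delta(Y):=(\mathbb E\|Y^*Y-\mathbb EY^*Y\|^2)^{1/2}$. Then
$$
\mathbb E\|Y\|_4^4=\|\mathbb EY^*Y\|^2+\Delta(Y)^2. \tag{4}
$$

**Lemma 1.**

*(a) Let $Y=\sum_m\xi_mA_m$ with deterministic matrices $A_m$. Then $\Delta(Y)^2\le2\|\mathbb EYY^*\|^2$ for real noise, and $\Delta(Y)^2\le\|\mathbb EYY^*\|^2$ for complex noise.*

*(b) Let $Y=Y_0+\sum_{m\ge1}Y_m$ be real, with $Y_0$ deterministic and the other summands independent and centered. Then*
$$
\Delta(Y)\le\sqrt2\,\|\mathbb EYY^*\|+\Big(\sum_{m\ge1}\mathbb E\|Y_m\|^4\Big)^{1/2}.
$$

*Proof.* (a) We have
$$
Y^*Y-\mathbb EY^*Y=\sum_m(|\xi_m|^2-1)A_m^*A_m+\sum_{m<k}\big(\bar\xi_m\xi_kA_m^*A_k+\bar\xi_k\xi_mA_k^*A_m\big).
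$$
The summands are orthogonal in $L^2$. For real noise, their second moments are at most $2\|A_m^*A_m\|^2$ and $4\|A_m^*A_k\|^2$, respectively. For complex noise both bounds are halved, the second because $\mathbb E\xi_m^2=0$. Conclude using $\sum_{m,k}\|A_m^*A_k\|^2=\|\sum_mA_mA_m^*\|^2$.

(b) Let $B_m=\mathbb EY_mY_m^*$, so that $\sum_{m\ge0}B_m=\mathbb EYY^*$. We have
$$
Y^*Y-\mathbb EY^*Y=\sum_{0\le m<k}(Y_m^*Y_k+Y_k^*Y_m)+\sum_{m\ge1}(Y_m^*Y_m-\mathbb EY_m^*Y_m).
$$
Within each sum the terms are orthogonal in $L^2$. The first sum has second moment at most $4\sum_{m<k}\langle B_m,B_k\rangle\le2\|\sum_mB_m\|^2$. The second has second moment at most $\sum_{m\ge1}\mathbb E\|Y_m\|^4$. Apply the triangle inequality. ∎

The next lemma compares entanglement with a quadratic form.

**Lemma 2.** *Let $0<t_0\le1$. For $t\ge t_0$, let $P_t,Q_t$ be orthogonal projections that are piecewise constant in $t$ and equal to the identity for $t\ge1$. For a matrix $X$, put*
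$$
X_t=P_tXQ_t,\qquad h(X)=\int_{t_0}^1\|X_t\|^2\frac{dt}t,\qquad d_t=\dim\ker P_t+\dim\ker Q_t .
$$

*(a) If $n>0$ and $n\ge t_0\operatorname{rank}X+\int_{t_0}^1d_t\,dt$, then*
$$
\|X\|^2QE(X)\le h(X)+\|X\|^2\ln n.
$$

*(b) If $X$ is random, $\mathbb E\|X\|^2=1$, and $\int_{t_0}^\infty\mathbb E\|X_t\|_4^4\,t^{-2}dt\le c$, then*
$$
\mathbb E\big[\|X\|^2QE(X)\big]\ge\mathbb Eh(X)-1-\ln(c/2).
$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $X$.

(a) We may assume $\|X\|=1$. The matrix $X-X_t=(I-P_t)X+P_tX(I-Q_t)$ has rank at most $d_t$. The Eckart–Young theorem gives $\sum_{k>d_t}\lambda_k\le\|X_t\|^2$, so
$$
\sum_k\min\{\lambda_k,t/n\}\le t\,d_t/n+\|X_t\|^2\qquad(t\ge t_0).
$$
For $t<t_0$, the left side is at most $t\operatorname{rank}(X)/n$. Integrate against $dt/t$ over $(0,T)$, where $T\ge\max\{n,1\}$. This yields
$$
1+\ln(T/n)+QE(X)\le1+h(X)+\ln T .
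$$

(b) Define $g_u(\lambda)=\lambda-\lambda^2/(2u)$ for $0\le\lambda\le u$, and $g_u(\lambda)=u/2$ for $\lambda>u$. This function is nonnegative, nondecreasing, and at least $\lambda-\lambda^2/(2u)$ everywhere. The singular values of $X_t$ are termwise at most those of $X$. With $\gamma=c/2$, it follows that
$$
\sum_kg_{\gamma t}(\lambda_k)\ge\|X_t\|^2-\frac{\|X_t\|_4^4}{2\gamma t}\qquad(t\ge t_0).
$$
For $\gamma T\ge\lambda$, direct integration gives
$$
\int_0^Tg_{\gamma t}(\lambda)\frac{dt}t=\lambda\ln\frac{\gamma T}\lambda+\frac{\lambda^2}{2\gamma T}.
$$
Integrate the preceding inequality against $dt/t$ over $(t_0,T)$, and enlarge the range on the left to $(0,T)$. Cancel $\|X\|^2\ln T$ and let $T\to\infty$ to obtain
$$
-\sum_k\lambda_k\ln\lambda_k\ge h(X)-\|X\|^2\ln\gamma-\frac1{2\gamma}\int_{t_0}^\infty\|X_t\|_4^4\frac{dt}{t^2}.
$$
The left side equals $\|X\|^2QE(X)-\|X\|^2\ln\|X\|^2$. Take expectations, and note that $\mathbb E[\|X\|^2\ln\|X\|^2]\ge0$ by Jensen's inequality. ∎

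**Lemma 3.** *In the setting of Section 5.2, $X=A_0+\sum_{m=1}^MA_m$, where $A_0$ is deterministic, the other summands are independent and centered, and $\sum_{m\ge1}\mathbb E\|A_m\|^4\le4/M$. Moreover, every symmetric operator $G$ on $\mathcal H$ satisfies*
$$
\mathbb E\big|\langle X,GX\rangle-\mathbb E\langle X,GX\rangle\big|\le\big(2\sqrt\kappa+2/\sqrt M\big)\|G\|_{\rm op}.
$$

*Proof.* Take $A_0=\mathbb EX$ and $A_m=(y_m\phi(x_m)-\mathcal D_{\rm pop})/\sqrt{M(1+s)}$. For $m\ge1$ we have $\|A_m\|^2\le4/M$ and $\mathbb E\|A_m\|^2\le1/M$. This gives the first claim.

Let $\Sigma_m=\mathbb E|A_m\rangle\langle A_m|$. Then $\sigma=\sum_{m\ge0}\Sigma_m$ is a state, and $\sum_{m\ge1}\Sigma_m\preceq\rho$. Assume $\|G\|_{\rm op}=1$. The centered quadratic form equals
$$
2\sum_{0\le m<k}\langle A_m,GA_k\rangle+\sum_{m\ge1}\big(\langle A_m,GA_m\rangle-\mathbb E\langle A_m,GA_m\rangle\big).
$$
The first part has second moment $4\sum_{m<k}\operatorname{tr}(\Sigma_mG\Sigma_kG)\le4\operatorname{tr}(\sigma G\rho G)\le4\kappa$. The second has second moment at most $4/M$. ∎

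### A.2 Proof of Theorem 1

Write $X$ in the bases $(u_i)$ and $(v_j)$. Then
$$
\mathbb EXX^*=\operatorname{diag}(a),\qquad \mathbb EX^*X=\operatorname{diag}(b),\qquad \mathbb E|X_{ij}|^2=p_{ij}.
$$
Let $P_t$ select the rows with $a_i\le t$, and let $Q_t$ select the columns with $b_j\le t$. In the notation of Lemma 2,
$$
\mathbb Eh(X)=BE_{1/t_0}(\sigma;K),\qquad \int_0^1d_t\,dt=\sum_ia_i+\sum_jb_j=2.
$$
Apply Lemma 2(a) with $n=2+t_0\dim\mathcal H_K$, take expectations, and let $t_0\to0$. This proves the upper bound, using only the second moment of $X$.

For the lower bound, $\mathbb EX_tX_t^*\preceq P_t\operatorname{diag}(a)P_t$, and similarly for the columns. For real noise, (4) and Lemma 1(a) give
$$
\mathbb E\|X_t\|_4^4\le\sum_{b_j\le t}b_j^2+2\sum_{a_i\le t}a_i^2 .
$$
For complex noise the factor $2$ becomes $1$. Every probability vector $a$ satisfies
$$
\int_0^\infty\sum_{a_i\le t}a_i^2\,\frac{dt}{t^2}=\sum_ia_i=1. \tag{5}
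$$
So Lemma 2(b) applies with $c=3$ for real noise and $c=2$ for complex noise. Let $t_0\to0$. ∎

### A.3 Proof of Theorem 2

If $T\subseteq\mathrm{TN}_R$ is a subspace, then $P_TX\in\mathrm{TN}_R$, so $\mathrm{Fit}_R(X)\ge\|P_TX\|^2$. Taking expectations gives the lower bound. This argument, and Steps 1–3 below, apply to any real random tensor $X$ with finite fourth moments whose second moment is a state $\sigma$.

**Step 1: the sweep.** Order the $2N-1$ blocks by declaring $u\prec v$ if $u\subsetneq v$, or if $u$ lies entirely to the left of $v$. This is the post-order of the tree. Let $\Lambda(v)$ be the set of maximal blocks lying entirely to the left of $v$.

In this order, we define deterministic positive semidefinite operators $\Pi_v$ on $\mathcal H_v$. Set $G_v=I$ if $v$ is a singleton, and $G_v=\Pi_{v'}\otimes\Pi_{v''}$ if $v$ has halves $v',v''$. On $\mathcal H_{v^c}$, set
$$
C_v=\Big(\bigotimes_{u\in\Lambda(v)}\Pi_u\Big)\otimes I,
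$$
where the identity acts on the features to the right of $v$. Let
$$
B_v=\mathbb E\big[G_v^{1/2}[\![X;v]\!]\,C_v\,[\![X;v]\!]^*G_v^{1/2}\big].
$$
Let $\tau_v$ be the $(r+1)$-st largest eigenvalue of $B_v$, or zero if there is none. Put $J_v=f(B_v)$, where $f(\beta)=\tau_v/\beta$ for $\beta>\tau_v$ and $f(\beta)=1$ otherwise. Define
$$
F_v=G_v^{1/2}J_vG_v^{1/2},\qquad \Pi_v=G_v-F_v,\qquad \mathcal L_vA=J_v^{1/2}G_v^{1/2}[\![A;v]\!]\,C_v^{1/2}.
$$
Then $0\preceq\Pi_v\preceq G_v$ and $\operatorname{rank}\Pi_v\le r$. By induction on the tree,
$$
\operatorname{ran}\Pi_v\subseteq\operatorname{ran}G_v\subseteq\operatorname{ran}\Pi_c\otimes\mathcal H_{v\setminus c}\qquad\text{for blocks }c\subsetneq v. \tag{6}
$$

The successor $v^+$ of $v$ satisfies $G_{v^+}\otimes C_{v^+}=\Pi_v\otimes C_v$ as operators on $\mathcal H$. Indeed, if $v$ is a right half, then $v^+$ is its parent, and $\Lambda(v)$ consists of $\Lambda(v^+)$ and the sibling of $v$. If $v$ is a left half, then $v^+$ is the next singleton, and $\Lambda(v^+)=\Lambda(v)\cup\{v\}$.

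The first block has $G_v\otimes C_v=I$. Writing $\Pi=\Pi_{[N]}$ and telescoping,
$$
I=\Pi+\sum_vF_v\otimes C_v=\Pi+\sum_v\mathcal L_v^*\mathcal L_v. \tag{7}
$$

Let $Y_v=\mathcal L_vX$ and $m_v=\mathbb E\|Y_v\|^2$. By (7), $\sum_vm_v\le1$. The eigenvalues of $\mathbb EY_vY_v^*=J_v^{1/2}B_vJ_v^{1/2}$ are those of $B_v$, capped at $\tau_v$. Hence $m_v\ge r\tau_v$ and $\|\mathbb EY_vY_v^*\|^2\le\tau_vm_v\le m_v^2/r$. Therefore
$$
\sum_v\|\mathbb EY_vY_v^*\|\le1/\sqrt r. \tag{8}
$$

**Step 2: a linear space for each network.** Fix a unit tensor $W\in\mathrm{TN}_R$. Let $U_v$ and $V_v$ be the column and row spaces of $[\![W;v]\!]$. Both have dimension at most $R$. Let $E_v$ be the orthogonal projection onto $C_v^{1/2}V_v$, and put
$$
\Theta_W=\Pi+\sum_vF_v\otimes C_v^{1/2}E_vC_v^{1/2}.
$$
By (7), $0\preceq\Theta_W\preceq I$. We claim that $T=\operatorname{ran}\Theta_W$ is contained in $\mathrm{TN}_{r+2R}$.

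The space $T$ lies in the sum of $\operatorname{ran}\Pi$ and the spaces $\operatorname{ran}G_v\otimes C_vV_v$. Each element of the latter has the form $(G_vO\otimes C_v)W$ for some operator $O$ on $\mathcal H_v$. Fix a block $c$. By (6), $\operatorname{ran}\Pi\subseteq\operatorname{ran}\Pi_c\otimes\mathcal H_{c^c}$. For the tensor $(G_vO\otimes C_v)W$ there are three cases.

- If $c\prec v$, then $c$ is strictly inside $v$ or is contained in a member of $\Lambda(v)$. By (6), the tensor lies in $\operatorname{ran}\Pi_c\otimes\mathcal H_{c^c}$.
- If $c$ lies entirely to the right of $v$, the operator acts as the identity on $\mathcal H_c$. The tensor lies in $U_c\otimes\mathcal H_{c^c}$.
- If $c\supseteq v$, then $\Lambda(v)$ consists of $\Lambda(c)$ and some blocks inside $c$. The operator has the form $O'\otimes C_c$, so the tensor lies in $\mathcal H_c\otimes C_cV_c$.

Thus
$$
T\subseteq(\operatorname{ran}\Pi_c+U_c)\otimes\mathcal H_{c^c}+\mathcal H_c\otimes C_cV_c .
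$$
Every element of $T$ has rank at most $r+2R$ under $(c,c^c)$, which proves the claim. Since $\Theta_W\preceq P_T$, we obtain for every $W$ that
$$
\operatorname{tr}(\sigma\Pi)+\sum_v\operatorname{tr}\big(E_v\,\mathbb E[Y_v^*Y_v]\big)=\operatorname{tr}(\sigma\Theta_W)\le\mathrm{Lin}_{r+2R}(\sigma). \tag{9}
$$

**Step 3: a bound uniform in the network.** The rows of $\mathcal L_vW$ lie in $C_v^{1/2}V_v$, so $\mathcal L_vW=(\mathcal L_vW)E_v$. By (7),
$$
\langle W,X\rangle=\langle\Pi^{1/2}W,\Pi^{1/2}X\rangle+\sum_v\langle\mathcal L_vW,Y_vE_v\rangle,
$$
and $\|\Pi^{1/2}W\|^2+\sum_v\|\mathcal L_vW\|^2=1$. The Cauchy–Schwarz inequality gives
$$
\langle W,X\rangle^2\le\langle X,\Pi X\rangle+\sum_v\operatorname{tr}(E_vY_v^*Y_v).
$$
Using $\|E_v\|\le\sqrt R$ and (9),
$$
\langle W,X\rangle^2\le\mathrm{Lin}_{r+2R}(\sigma)+\langle X,\Pi X\rangle-\operatorname{tr}(\sigma\Pi)+\sqrt R\sum_v\|Y_v^*Y_v-\mathbb EY_v^*Y_v\|.
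$$
The right side does not depend on $W$. Maximize over $W$ and take expectations:
$$
\mathbb E\,\mathrm{Fit}_R(X)\le\mathrm{Lin}_{r+2R}(\sigma)+\sqrt R\sum_v\Delta(Y_v). \tag{10}
$$

Finally, for $X$ as in (2) we have $Y_v=\sum_m\xi_m\mathcal L_vA_m$. Lemma 1(a) and (8) give $\sum_v\Delta(Y_v)\le\sqrt{2/r}$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Write $D=\widehat{\mathcal D}_{\rm pop}$ and $Z=y\phi(x)$, viewed as matrices. Let $\lambda_k$ be the squared singular values of $D$, and let $a_i,u_i,b_j,v_j,p_{ij}$ refer to $\rho$. Denote by $n_\lambda(t)$, $n_a(t)$ and $n_b(t)$ the numbers of $\lambda_k$, $a_i$ and $b_j$ exceeding $t$. Each has integral at most one.

Define orthogonal projections through their kernels:

- $\ker P_t^D$ is spanned by the left singular vectors of $D$ with $\lambda_k>t$;
- $\ker P_t^\rho$ is spanned by the $u_i$ with $a_i>t$;
- $\ker P_t=\ker P_t^D+\ker P_t^\rho$;
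- $\ker Q_t$ is spanned by the $v_j$ with $b_j>t$.

We apply Lemma 2 to $P_t,Q_t$ with $t_0=1/M$. Put $\mu=\mathbb Eh(X)$.

**Step 1: the mean of the quadratic form.** By (3), $\mu=w\,h(D)+(1-w)\,\mathbb Eh(Z)$.

The matrix $P_t^DD$ has squared operator norm at most $t$. The projections $P_t^D-P_t$ and $I-Q_t$ have ranks at most $n_a(t)$ and $n_b(t)$. Hence
$$
0\le\sum_{\lambda_k\le t}\lambda_k-\|D_t\|^2\le t\,\big(n_a(t)+n_b(t)\big).
$$
Similarly, $P_t^\rho-P_t$ has rank at most $n_\lambda(t)$, so
$$
0\le\sum_{a_i,b_j\le t}p_{ij}-\mathbb E\|Z_t\|^2\le\operatorname{tr}\big((P_t^\rho-P_t)\rho_K\big)\le t\,n_\lambda(t).
$$
Let $q=\sum_k\lambda_k\ln\min\{1/\lambda_k,M\}$. Integrating against $dt/t$ over $(1/M,1)$ gives
$$
q-2\le h(D)\le q,\qquad BE_M(\rho;K)-1\le\mathbb Eh(Z)\le BE_M(\rho;K).
$$

Suppose $\mathcal D_{\rm pop}\ne0$. It is an average of unit rank one matrices, so its nuclear norm is at most one. That is, $\sum_k\sqrt{\lambda_k}\le1/\|\mathcal D_{\rm pop}\|$. Using $\ln z\le2\sqrt z/e$ and $M\|\mathcal D_{\rm pop}\|^2\ge s$,
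$$
0\le w\,\big(QE(D)-q\big)\le\frac{2w}e\sum_k\sqrt{\lambda_k/M}\le\frac{2\sqrt s}{e(1+s)}\le\frac1e. \tag{11}
$$
If $\mathcal D_{\rm pop}=0$, then $w=0$ and (11) is trivial. Altogether,
$$
\Phi-2-1/e\le\mu\le\Phi. \tag{12}
$$

**Step 2: the entanglement is close to the form.** Let $\Gamma=\|X\|^2QE(X)-h(X)$. Since $\operatorname{rank}X\le M$ and $\int d_t\,dt\le3$, Lemma 2(a) gives
$$
\Gamma\le\|X\|^2\ln4. \tag{13}
$$

Put $\alpha(t)=\|\mathbb EX_tX_t^*\|$ and $\beta(t)=\|\mathbb EX_t^*X_t\|$. By (3),
$$
\mathbb EX_tX_t^*=wD_tD_t^*+(1-w)\,\mathbb EZ_tZ_t^*,
$$
and $\mathbb EZ_tZ_t^*\preceq P_t\rho_KP_t$. Convexity of the squared norm gives
$$
\alpha(t)^2\le w\sum_{\lambda_k\le t}\lambda_k^2+(1-w)\sum_{a_i\le t}a_i^2 .
$$
The same bound holds for $\beta(t)^2$ with $b$ in place of $a$. By (5), both $\alpha$ and $\beta$ have norm at most one in $L^2([1/M,\infty),dt/t^2)$. The constant function $2/\sqrt M$ has norm $2$ in that space.

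By (4), Lemma 1(b) and Lemma 3,
$$
\mathbb E\|X_t\|_4^4\le\beta(t)^2+\big(\sqrt2\,\alpha(t)+2/\sqrt M\big)^2 .
$$
So Lemma 2(b) applies with $c=1+(\sqrt2+2)^2$, and yields
$$
\mathbb E\Gamma\ge-1-\ln(c/2)>-2.85. \tag{14}
$$
The first assertion of Theorem 3 follows from (12)–(14).

**Step 3: removing the weight.** By (13) and (14),
$$
\mathbb E|\Gamma|=2\,\mathbb E\Gamma_+-\mathbb E\Gamma\le2\ln4+2.85<5.63.
$$
Write $h(X)=\langle X,HX\rangle$, where $H=\int_{1/M}^1P_t\otimes Q_t\,\frac{dt}t$ satisfies $0\preceq H\preceq(\ln M)I$. Both $QE(X)$ and $\mu$ lie in $[0,\ln M]$. Therefore
$$
|QE(X)-\mu|\le|\Gamma|+|\langle X,(H-\mu I)X\rangle|+\big|\|X\|^2-1\big|\ln M .
$$
The last two terms involve centered quadratic forms. Lemma 3 bounds the sum of their expectations by
$$
4\sqrt\kappa\ln M+\frac{4\ln M}{\sqrt M}\le4\sqrt\kappa\ln M+\frac8e .
$$
Combine this with (12), and note that $5.63+8/e+2+1/e<11$. This proves Theorem 3.

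For Corollary 2, both $q$ and $BE_M(\rho;K)$ lie in $[0,\ln M]$. By (11) and (1),
$$
|\Phi-BE_M(\rho;K)|\le w\ln M+1/e\le\kappa M\ln M+1/e\le1+1/e.
$$
Also $4\sqrt\kappa\ln M\le4\sqrt{(\ln M)/M}\le4/\sqrt e$. The total error is at most $12+1/e+4/\sqrt e<15$. ∎

### A.5 Proof of Theorem 4

Let $\sigma$ be the state (3). Every subspace $T\subseteq\mathrm{TN}_R$ satisfies $\|P_T\widehat{\mathcal D}_{\rm pop}\|^2\le\mathrm{Fit}_R(\widehat{\mathcal D}_{\rm pop})$. If $W$ attains this fit, then $T+\mathbb RW\subseteq\mathrm{TN}_{2R}$ by subadditivity of rank. These two facts give, for every $R$,
$$
\mathrm{Lin}_R(\sigma)\le\Psi_R\le\mathrm{Lin}_{2R}(\sigma).
$$
The first inequality of the theorem now follows from $\mathrm{Lin}_{2R}(\sigma)\le\mathbb E\,\mathrm{Fit}_{2R}(X)$.

For the second, apply (10). With $A_m$ as in Lemma 3, put $\eta_v^2=\sum_{m\ge1}\mathbb E\|\mathcal L_vA_m\|^4$. By (7), $\sum_v\|\mathcal L_vA_m\|^2\le\|A_m\|^2$, so $\sum_v\eta_v^2\le4/M$. There are fewer than $2N$ blocks. Lemma 1(b), (8) and the Cauchy–Schwarz inequality give
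$$
\sum_v\Delta(Y_v)\le\sqrt{2/r}+\sum_v\eta_v\le\sqrt{2/r}+\sqrt{8N/M},
$$
as required.

Finally, for every width, $\mathrm{Fit}_R(X)=\|X\|^2\,\mathrm{Fit}_R(\widehat{\mathcal D}_{\rm emp})$ and $0\le\mathrm{Fit}_R(\widehat{\mathcal D}_{\rm emp})\le1$. The two expectations therefore differ by at most $\mathbb E\big|\|X\|^2-1\big|$. By Lemma 3, this is at most $2\sqrt\kappa+2/\sqrt M$. ∎
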